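# Temporal Conjunctive Queries with Rigid Roles: Data Complexity from coNP to ExpTime and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal conjunctive queries (TCQs) access a sequence of fact bases through a classical description logic ontology in which some names may be rigid, that is, constant over time. With rigid roles, TCQ entailment is known to be coNP-complete in data complexity up to $\mathcal{ALCHI}$. For logics such as $\mathcal{SHQ}$, a gap between coNP and ExpTime has remained.

We study the 48 logics between $\mathcal{ALC}$ and $\mathcal{SHOIQ}$. The data complexity is coNP-complete if the logic contains neither $\mathcal{SH}$ nor $\mathcal{ALCOIF}$, and ExpTime-complete if it contains $\mathcal{SH}$ but not $\mathcal{ALCOIF}$. If it contains $\mathcal{ALCOIF}$, the problem is coNExpTime-hard, and coNExpTime-complete for TCQs without quantified variables. Both new lower bounds hold for a fixed ontology and an atomic query, and for $\mathcal{SH}$ the ontology is Horn. Within $\mathcal{SHIQ}$, $\mathcal{SHOQ}$ and $\mathcal{SHOI}$, we also give a syntactic condition on the role axioms that guarantees the coNP bound.

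## 1 Introduction

An ontology lets users query data in the vocabulary of their domain, and it supplies facts that the data leaves implicit. Suppose that a hospital stores one fact base per day and uses the axioms

$$\mathsf{Tra}(\mathsf{SameWard}),\qquad \mathsf{SameWard}\sqsubseteq\mathsf{Contact},\qquad \mathsf{Infectious}\sqsubseteq\forall\mathsf{Contact}.\mathsf{AtRisk}.$$

The transitive role $\mathsf{SameWard}$ changes from day to day. The role $\mathsf{Contact}$ is declared *rigid*, so two patients who share a ward on one day count as contacts on every day. The *temporal conjunctive query* (TCQ)

$$\mathsf{AtRisk}(\mathsf{bob})\wedge\Diamond_P\,\exists y.\,\mathsf{HasFinding}(\mathsf{bob},y)\wedge\mathsf{Fever}(y)$$

asks whether Bob is at risk now and has had a fever at some time.

The ontology and the query are fixed while the history keeps growing, so the relevant measure is data complexity. For atemporal queries in expressive description logics (DLs) such as $\mathcal{SHIQ}$, this complexity is coNP [12]. A basic question about TCQs is whether time can be added at no further cost. We show that, with rigid roles, it can in 30 of the 48 standard logics. In the other 18 the complexity jumps to at least ExpTime, and the pattern in the example, a changing transitive role below a rigid role, is one of two causes.

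### 1.1 Related Work

TCQs were introduced by Baader, Borgwardt and Lippmann [2], building on $\mathcal{ALC}$-LTL [5]. For $\mathcal{ALC}$ and $\mathcal{SHQ}$, they proved coNP-completeness in data complexity when only concept names are rigid. With rigid roles they obtained an ExpTime upper bound, which left a gap [2, 3]. They later extended this analysis to further expressive DLs [4].

The gap has been closed at its lower end for $\mathcal{EL}$ [8] and, by Thost [19] and Borgwardt and Thost [9], for all logics up to $\mathcal{ALCHI}$. The latter proof is the starting point of this article. It describes the unnamed successors of an individual by one type per time point and keeps one representative time point for each type. It does not cover transitivity, counting or nominals.

Data complexity above coNP is known when the *ontology* contains temporal operators, for example in temporal $\mathcal{EL}$ [13]; see [1] for an overview. Our hardness results need no temporal operator in the ontology or the query.

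We use several established techniques. Forest models go back to work on atemporal queries [10, 12]. Bednarczyk [6] separates the roots of a forest from its trees and summarizes paths by shortcuts. Our composition of types follows Feferman and Vaught [11]. The simulation of alternating machines by Horn rules on a tree is in the style of [15], and the torus in Section 5 is due to Tobies [20]. What is new in the lower bounds is that these constructions are driven by the data under one fixed ontology.

### 1.2 Contributions

We consider all extensions of $\mathcal{ALC}$ by transitivity ($\mathcal S$), role inclusions ($\mathcal H$), nominals ($\mathcal O$), inverse roles ($\mathcal I$), and either functionality ($\mathcal F$) or qualified number restrictions ($\mathcal Q$). Since $\mathcal Q$ includes $\mathcal F$, there are 48 such logics.

**Theorem 1.1.** *Let $\mathcal L$ be one of these logics, and allow rigid concept and role names. In data complexity, TCQ entailment in $\mathcal L$ is*

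- *(a) coNP-complete if $\mathcal L$ contains neither $\mathcal{SH}$ nor $\mathcal{ALCOIF}$;*
- *(b) ExpTime-complete if $\mathcal L$ contains $\mathcal{SH}$ but not $\mathcal{ALCOIF}$;*
- *(c) coNExpTime-hard if $\mathcal L$ contains $\mathcal{ALCOIF}$, and coNExpTime-complete for TCQs without quantified variables.*

**Table 1.** Data complexity of TCQ entailment with rigid roles. New results are in bold.

| Logics | Previously | This article |
|---|---|---|
| $\mathcal{ALC}$ to $\mathcal{ALCHI}$ | coNP-complete [9] | coNP-complete |
| other sublogics of $\mathcal{ALCHIQ}$, $\mathcal{ALCHOQ}$, $\mathcal{ALCHOI}$, $\mathcal{SIQ}$, $\mathcal{SOQ}$, $\mathcal{SOI}$ | coNP-hard, in ExpTime [3, 4] | **coNP-complete** |
| $\mathcal{SH}$ to $\mathcal{SHIQ}$, $\mathcal{SHOQ}$, $\mathcal{SHOI}$ | coNP-hard, in ExpTime [3, 4] | **ExpTime-complete** |
| $\mathcal{ALCOIF}$ to $\mathcal{SHOIQ}$ | coNP-hard | **coNExpTime-hard** |

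In particular, the ExpTime bound of [3] for $\mathcal{SHQ}$ is optimal. The border between (a) and (b) is explained by a condition on role axioms that we call *safety* (Definition 2.1).

**Theorem 1.2.**

- *(a) For every $\mathcal{SHIQ}$, $\mathcal{SHOQ}$ or $\mathcal{SHOI}$ ontology with a safe RBox and every TCQ, entailment is in coNP in data complexity.*
- *(b) Every RBox that is not safe can be extended, by concept inclusions and by role inclusions with fresh names on the left, to a Horn ontology under which entailment of a fixed atomic query is ExpTime-complete.*

Atomic queries in Horn-$\mathcal{SHIQ}$ have polynomial data complexity in the atemporal case [14]. By (b), rigid roles make them unconditionally intractable.

The lower bounds share one idea. Each fact base acts as one axiom of a second, variable ontology. The concept names of that ontology are *individuals* $a_p$, and an unnamed element records that it satisfies $p$ through a rigid connection to $a_p$.

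Section 2 recalls the basic notions. Section 3 characterizes satisfiability by certificates of polynomial size. Section 4 proves the results for $\mathcal{SHIQ}$, $\mathcal{SHOQ}$ and $\mathcal{SHOI}$, and Section 5 treats the remaining logics.

## 2 Preliminaries

### 2.1 Description Logics

$\mathcal{ALC}$ concepts are built from $\top$ and concept names using $\neg,\sqcap,\sqcup,\exists R.C$ and $\forall R.C$, where $R$ is a role name. An *ontology* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ together with an *RBox*. The features add the following:

- $\mathcal S$: RBox axioms $\mathsf{Tra}(P)$, stating that the role name $P$ is transitive;
- $\mathcal H$: RBox axioms $R\sqsubseteq R'$, called role inclusions;
- $\mathcal O$: nominals $\{o\}$;
- $\mathcal I$: inverse roles $P^-$;
- $\mathcal F$: CIs $\top\sqsubseteq{\le}1\,R.\top$, written $\mathsf{Fun}(R)$;
- $\mathcal Q$: concepts ${\le}k\,R.C$ and ${\ge}k\,R.C$.

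The semantics is standard, with the unique name assumption. We write $\sqsubseteq^*$ for the reflexive and transitive closure of the role inclusions and their inverses. The roles $P$ and $P^-$ are *transitive* if $\mathsf{Tra}(P)$ is an axiom. A role $R$ is *simple* if there is no transitive $T\sqsubseteq^*R$. As usual, $\mathcal F$ and $\mathcal Q$ apply only to simple roles.

An *ABox* is a finite set of assertions $A(a)$ and $P(a,b)$ and their negations, where $A$ and $P$ are names occurring in the ontology.

### 2.2 Temporal Conjunctive Queries

Some concept and role names are designated as *rigid*, and the others are *flexible*. The role $P^-$ is rigid if $P$ is. A family of interpretations *respects rigid names* if its members have the same domain and agree on all individual names and all rigid names.

A *temporal knowledge base* (TKB) is a pair $\langle\mathcal O,(\mathcal A_t)_{t\le n}\rangle$. A model of it is a sequence $(\mathcal I_t)_{t\in\mathbb N}$ of models of $\mathcal O$ that respects rigid names and has $\mathcal I_t\models\mathcal A_t$ for $t\le n$.

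A TCQ $\Phi$ is a formula of linear temporal logic (LTL), with negation and with past and future operators, whose atoms are Boolean conjunctive queries (CQs). The CQs may contain individual names and arbitrary roles. The TCQ is *satisfiable* if it holds at time $n$ in some model of the TKB, and *entailed* if it holds at time $n$ in all models.

An upper bound in *data complexity* holds for all fixed $\mathcal O$ and $\Phi$, with $(\mathcal A_t)_{t\le n}$ as the input. A lower bound holds for some fixed $\mathcal O$ and $\Phi$.

**Definition 2.1 (Safe RBox).** An RBox is *safe* if, whenever $T\sqsubseteq^*U$ with $T$ transitive and $U$ rigid, there are a rigid role $U'$ and a transitive role $T'$ with
$$T\sqsubseteq^*U'\sqsubseteq^*T'\sqsubseteq^*U.$$

An RBox without transitivity axioms is safe. So is an RBox without role inclusions, because then $T=U$ and we can take $U'=T'=T$.

### 2.3 Reasoning with TCQs

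Let $Q$ be the set of CQs in $\Phi$. A *plan* is a sequence $(\mathcal A_t,W_t)_{t\le N}$ of ABoxes and sets $W_t\subseteq Q$. Following [3, 9], we call it *r-satisfiable* if there are interpretations $(\mathcal I_t)_{t\le N}$ that respect rigid names, such that $\mathcal I_t$ is a model of $\mathcal O$ and $\mathcal A_t$ and satisfies exactly those CQs of $Q$ that lie in $W_t$.

**Lemma 2.2** ([3, Lem. 4.7, 4.12]; see also [9, Sect. 2.3]). *$\Phi$ is satisfiable w.r.t. $\langle\mathcal O,(\mathcal A_t)_{t\le n}\rangle$ iff there are $k\le 2^{|Q|}$ and $W_0,\dots,W_{n+k}\subseteq Q$ such that:*

1. *read as a propositional LTL formula, $\Phi$ holds at $n$ in some sequence that starts with $W_0,\dots,W_n$ and contains only sets from $\{W_{n+1},\dots,W_{n+k}\}$;*
2. *the plan $(\mathcal A_t,W_t)_{t\le n+k}$, with $\mathcal A_t=\emptyset$ for $t>n$, is r-satisfiable.*

*For fixed $\Phi$, the first condition is decidable in polynomial time.*

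The lemma does not depend on the DL. From a model, one selects an additional time point for each set of CQs that occurs. Conversely, one repeats these additional interpretations as the LTL sequence prescribes.

Since $\Phi$ is entailed iff $\neg\Phi$ is not satisfiable, our upper bounds follow from upper bounds for r-satisfiability.

## 3 Characterizing r-Satisfiability

In this section, $\mathcal O$ is a fixed $\mathcal{SHIQ}$, $\mathcal{SHOQ}$ or $\mathcal{SHOI}$ ontology with nominals $o_1,\dots,o_\ell$, and $\Phi$ is a fixed TCQ. By introducing flexible names for subconcepts, we may assume that every CI has one of the forms

$$A_1\sqcap\dots\sqcap A_i\sqsubseteq B_1\sqcup\dots\sqcup B_j,\quad A\sqsubseteq\exists R.B,\quad A\sqsubseteq\forall R.B,\quad A\sqsubseteq{\ge}k\,R.B,\quad A\sqsubseteq{\le}k\,R.B.$$

Here all concepts are names, except that nominals may occur in the first form.

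### 3.1 Skeletons

We first isolate the role edges that arise from transitivity.

**Definition 3.1 (Closure).** A *skeleton* is a family $(\mathcal S_t)_t$ of interpretations that respects rigid names and whose members satisfy the role inclusions of $\mathcal O$. Its *closure* $(\overline{\mathcal S}_t)_t$ leaves concept names unchanged and sets

$$R^{\overline{\mathcal S}_t}=R^{\mathcal S_t}\ \cup\bigcup_{T\sqsubseteq^*R}(T^{\mathcal S_t})^+\ \cup\bigcup_{T\sqsubseteq^*U\sqsubseteq^*R}\ \bigcup_s\,(T^{\mathcal S_s})^+.\tag{1}$$

Here $T$ ranges over transitive roles, $U$ over rigid roles and $s$ over time points, and $^+$ denotes transitive closure.

**Lemma 3.2.**

- *(a) The closure satisfies the RBox and respects rigid names. Simple roles are unchanged.*
- *(b) Let $(\mathcal I_t)_t$ satisfy the RBox and respect rigid names. If a function $h$ maps the role edges of $\mathcal S_t$ to edges of the same roles in $\mathcal I_t$ for all $t$, then it also does so for $\overline{\mathcal S}_t$.*
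- *(c) If the RBox is safe, the third term of (1) is contained in the second.*

*Proof.* (a) The right-hand side of (1) commutes with taking inverses and grows with $R$ along $\sqsubseteq^*$. If $R$ is simple, its last two terms are empty.

If $R$ is transitive, (1) equals $(R^{\mathcal S_t})^+$. For the third term, this follows from $T^{\mathcal S_s}\subseteq U^{\mathcal S_s}=U^{\mathcal S_t}\subseteq R^{\mathcal S_t}$.

If $R$ is rigid, the choice $U=R$ shows that the second term is contained in the third. The first and third terms do not depend on $t$.

(b) The function $h$ maps $(T^{\mathcal S_s})^+$ into $T^{\mathcal I_s}$. For the third term, use $T^{\mathcal I_s}\subseteq U^{\mathcal I_s}=U^{\mathcal I_t}\subseteq R^{\mathcal I_t}$.

(c) With $U'$ and $T'$ as in Definition 2.1, we have $T^{\mathcal S_s}\subseteq U'^{\mathcal S_s}=U'^{\mathcal S_t}\subseteq T'^{\mathcal S_t}$ and $T'\sqsubseteq^*R$. ∎

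### 3.2 Forests

**Definition 3.3 (Piece, Forest).** A *piece* is a family of structures, indexed by $t\le N$, that agree on rigid names and have a common domain $D\cup\{c_0,\dots,c_\ell\}$ such that:

- $D\cup\{c_0\}$ is a countable tree with root $c_0$;
- the constants lie outside $D$, and they are distinct except that $c_0$ may equal one of the others;
- every fact involves an element of $D$;
- every role edge joins a parent and a child, or joins an element of $D$ and some $c_i$ with $i\ge1$.

A *forest* consists of a finite *core* $C$, which contains all relevant individual names and may carry arbitrary facts, and of one piece for each $a\in C$. In that piece $c_0=a$ and $c_i=o_i$ for $i\ge1$. The sets $D_a$ of these pieces are disjoint from each other and from $C$.

**Lemma 3.4.** *A plan is r-satisfiable iff there is a skeleton $(\mathcal S_t)_{t\le N}$ that is a forest with a core of linear size and satisfies the following for all $t$.*

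- *(L) $\mathcal S_t$ satisfies the positive assertions of $\mathcal A_t$, the CQs in $W_t$, and all CIs that are not of the form $A\sqsubseteq\forall R.B$.*
- *(G) $\overline{\mathcal S}_t$ satisfies the negative assertions of $\mathcal A_t$, no CQ in $Q\setminus W_t$, and all CIs of the form $A\sqsubseteq\forall R.B$.*

*Proof.* (⇐) The closure only adds role edges and adds none to simple roles, so it preserves (L). By Lemma 3.2(a), it witnesses r-satisfiability.

(⇒) Let $(\mathcal I_t)_{t\le N}$ witness r-satisfiability. By the Löwenheim–Skolem theorem, we may assume that its domain $\Delta$ is countable. Let $C\subseteq\Delta$ be a nonempty set of linear size that contains the named elements and, for each $t$ and $q\in W_t$, the range of one match of $q$ in $\mathcal I_t$.

For $a\in C$, let $D_a$ consist of the words $d_0d_1\cdots d_j$ over $\Delta$ with $j\ge1$ such that

- $d_0=a$ and $d_1\notin C$;
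- no $d_i$ with $i\ge1$ is a nominal;
- if $\mathcal O$ uses inverse roles, then $d_{i+1}\ne d_{i-1}$ for $1\le i<j$.

The children of a word are its extensions by one letter. Let $h$ map each word to its last letter and fix $C$.

Call $(x,y)$ a *link* if $x,y\in C$, or $y$ is a child of $x$, or $x\notin C$ and $y$ is a nominal. If $\mathcal O$ uses inverse roles, the converse of a link is also a link. Define

$$A^{\mathcal S_t}=h^{-1}(A^{\mathcal I_t}),\qquad P^{\mathcal S_t}=\{\text{links }(x,y)\mid(h(x),h(y))\in P^{\mathcal I_t}\}.$$

This is a skeleton and a forest. On $C$ it coincides with $(\mathcal I_t)$, so it satisfies the positive assertions and the CQs in $W_t$. It satisfies the CIs of the first form, since each nominal is its own only preimage under $h$.

For every $x$, the function $h$ maps $\{y\mid(x,y)\text{ is a link}\}$ onto $\Delta$. For $x\in C$, the core and the children of $x$ provide the preimages. For $x\notin C$, they are provided by the children, the nominals and, in the presence of inverse roles, the parent.

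This map is also injective, unless $x$ is a nominal and $\mathcal O$ uses inverse roles. In that exceptional case $\mathcal O$ has no number restrictions. Hence existential and number restrictions are preserved, and (L) holds.

By Lemma 3.2(b), $h$ is a homomorphism from $\overline{\mathcal S}_t$ to $\mathcal I_t$ that fixes the named elements and preserves concept names in both directions. This yields (G). ∎

### 3.3 Types and Certificates

Condition (G) at one time point depends on all the others, but each *violation* of it involves only a few. If the RBox is safe, let $r=0$. Otherwise, let $r\ge1$ bound the number of role atoms in each CQ of $Q$.

For $\bar t=(t_0,\dots,t_r)$, let $\mathcal S_{\bar t}$ be the structure over $r+1$ copies of the signature whose $i$-th copy is interpreted as in $\mathcal S_{t_i}$. Let $\mathcal S^+_{\bar t}$ be its expansion by the transitive closure $E^+$ of each binary relation $E$.

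The *tests for $\bar t$* are first-order formulas about $\mathcal S^+_{\bar t}$, with core elements as parameters. They express the role inclusions and (L) at time $t_0$. They also express (G) at time $t_0$, but with $s$ in (1) ranging only over $t_1,\dots,t_r$.

A violation of (G) uses at most $r$ role edges if the RBox is not safe, and each edge needs at most one value of $s$. If the RBox is safe, no value of $s$ is needed, by Lemma 3.2(c). Therefore:

> (∗) A forest that respects rigid names is a skeleton satisfying (L) and (G) iff all tests for all $\bar t$ hold.

There are polynomially many tests. Apart from their parameters, they come from a fixed finite set of formulas. Let $\kappa$ bound their quantifier rank.

The *type* of a piece at $\bar t$ is obtained in the same way. Combine its structures at $t_0,\dots,t_r$, add the transitive closures computed *inside the piece*, and take the first-order theory of quantifier rank $\kappa$ with the constants $c_0,\dots,c_\ell$. The number of types is a constant.

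**Lemma 3.5.** *The outcome of a test for $\bar t$ is determined by the facts on the core and the types of the pieces at $\bar t$. It can be computed from these in polynomial time.*

*Proof.* A path between core elements splits into core edges and excursions into single sets $D_a$. The type of each piece tells us which of its constants are connected by $E^+$ inside it. We can therefore compute $E^+\cap C^2$.

We *describe* a tuple of elements at rank $j$ as follows. For each entry we give either the core element itself or the index $a$ with the entry in $D_a$. For each such $a$ we give the rank-$j$ type, inside the piece, of the subtuple lying in $D_a$. We show by induction on $j\le\kappa$ that formulas of rank $j$ can be evaluated from this description in polynomial time.

For $j=0$, equalities and atoms over the original relations can be read off. Atoms $E^+(x,y)$ with $x,y\in C$ have been computed. Otherwise, $E^+(x,y)$ holds iff it holds inside one piece or there are $u,v\in C$ such that:

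- $u=x$, or $x\in D_a$ and $E^+(x,u)$ holds inside the piece of $a$;
- $u=v$ or $E^+(u,v)$;
- $v=y$, or $y\in D_b$ and $E^+(v,y)$ holds inside the piece of $b$.

To see this, take $u$ and $v$ to be the first and last core elements on a path from $x$ to $y$. All three conditions can be checked from the description.

A witness for an existential quantifier is either a core element or an element of some $D_a$. The rank-$j$ type of a subtuple in $D_a$ determines the rank-$(j-1)$ types of its extensions by one element of $D_a$. For the empty subtuple we use the type of the piece. So there are $O(|C|)$ descriptions to try, and the recursion has constant depth. ∎

**Definition 3.6 (Certificate).** A *profile* assigns a type to each $\bar t\in[0,N]^{r+1}$. It is *realizable* if some piece has these types. A *certificate* for a plan consists of

1. a core $C$ within the size bound of Lemma 3.4, with facts for each $t\le N$ that agree on rigid names;
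2. for each $a\in C$, a realizable profile in which $c_0=c_i$ holds exactly if $a=o_i$, for all $i\ge1$.

These data must make all tests succeed when evaluated as in Lemma 3.5.

**Lemma 3.7.** *A plan is r-satisfiable iff it has a certificate.*

*Proof.* The forest from Lemma 3.4 yields a certificate by (∗) and Lemma 3.5. Conversely, attach to each $a\in C$ a fresh copy of a piece that realizes its profile. The resulting forest respects rigid names and passes all tests by Lemma 3.5. By (∗) and Lemma 3.4, the plan is r-satisfiable. ∎

## 4 Data Complexity in $\mathcal{SHIQ}$, $\mathcal{SHOQ}$ and $\mathcal{SHOI}$

### 4.1 Upper Bounds

Certificates have polynomial size, and everything except realizability can be checked in polynomial time.

**Lemma 4.1.** *Realizability of a profile is decidable in time $2^{\mathrm{poly}(N)}$.*

*Proof.* Encode a piece as a labeled infinite binary tree, using first-child and next-sibling edges. The label of a node says whether the node is used. For each $t$, it also lists the concept names of the node and its edges to and from its parent and the nominals. The alphabet has size $2^{O(N)}$. Agreement on rigid names is a condition on single letters, and we discard the letters that violate it.

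Transitive closure is definable in monadic second-order logic (MSO). So for each type $\tau$ there is an MSO sentence stating that the labeling, projected to $r+1$ time points, encodes a piece of type $\tau$. By Rabin's theorem [17], this sentence is equivalent to a nondeterministic parity tree automaton. These automata form a fixed finite list.

Take the product of the appropriate automata over all $(N+1)^{r+1}$ tuples $\bar t$. It accepts some tree iff the profile is realizable. It has $m=2^{\mathrm{poly}(N)}$ states and transitions, and a Streett acceptance condition with $p=\mathrm{poly}(N)$ pairs. Its emptiness problem is a Streett game, which can be solved in time $(mp)^{O(p)}$ [16]. ∎

**Theorem 4.2.** *TCQ entailment in $\mathcal{SHIQ}$, $\mathcal{SHOQ}$ and $\mathcal{SHOI}$ is in ExpTime in data complexity. It is in coNP if the RBox is safe, and also if the number of ABoxes is bounded by a constant.*

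*Proof.* For the first claim, enumerate the plans of Lemma 2.2 and all candidate certificates, and apply Lemmas 3.5, 3.7 and 4.1. For the other claims, guess a plan and a certificate. If the number of ABoxes is bounded, Lemma 4.1 takes constant time.

If the RBox is safe, then $r=0$, and a profile is a sequence $\tau_0,\dots,\tau_N$ of types. Keep one occurrence of each type. The shortened profile is realizable iff the original one is, since we can drop or repeat time points of a piece. Its length is bounded by a constant, so Lemma 4.1 again takes constant time. ∎

The ExpTime bound was known [3, 4]. The coNP bound proves Theorem 1.2(a). Its last step is the selection of representative time points from [9], and safety is what makes this selection sound.

### 4.2 The Lower Bound

A *tree program* consists of a finite set of predicates, including a start predicate $p_0$ and a goal predicate $g$, and of rules $(p,q,d,s)$. Here $p,q,s$ are predicates and $d\in\{\circ,{\downarrow}0,{\downarrow}1,{\uparrow}0,{\uparrow}1\}$ is a direction.

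The program defines the least sets $[\![p]\!]\subseteq\{0,1\}^*$ such that $\varepsilon\in[\![p_0]\!]$ and the following holds. For each rule $(p,q,d,s)$ and each $u\in[\![p]\!]\cap[\![q]\!]$, the *target* of $u$ belongs to $[\![s]\!]$. The target is $u$ for $d=\circ$, and $ui$ for $d={\downarrow}i$. For $d={\uparrow}i$, it is $v$ if $u=vi$, and there is no target otherwise.

**Lemma 4.3.** *Deciding whether $\varepsilon\in[\![g]\!]$ is ExpTime-hard.*

*Proof.* We simulate an alternating Turing machine with polynomial space [22]. Assume that every configuration has two successors, and that halting configurations are their own successors. Write configurations as words of a fixed length in which the scanned letter also carries the state. The letter at position $j$ of successor $i$ is then a function $f_i$ of the letters at positions $j-1,j,j+1$, with end markers where needed.

We use predicates $(j,\gamma)$, meaning that position $j$ holds the letter $\gamma$. Rules with one or three premises are expressible by repeating a premise or by adding an auxiliary predicate. From $p_0$ we derive the initial configuration. From $(j-1,\alpha)$, $(j,\beta)$ and $(j+1,\gamma)$ we derive $(j,f_i(\alpha,\beta,\gamma))$ in direction ${\downarrow}i$. Each node $u$ then carries exactly the configuration reached by the choices $u$.

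From $g$ we derive $g_i$ in direction ${\uparrow}i$. We derive $g$ in direction $\circ$ in three ways: from an accepting letter, from an existential letter and one $g_i$, and from a universal letter and both $g_0$ and $g_1$. Then $\varepsilon\in[\![g]\!]$ iff the machine accepts. ∎

Now take an RBox that is not safe, and let $T\sqsubseteq^*U$ violate Definition 2.1. The smallest example is $\{\mathsf{Tra}(T),\ T\sqsubseteq U\}$ with $T$ flexible and $U$ rigid.

We add fresh rigid roles $\mathsf{Ch}_0,\mathsf{Ch}_1,\mathsf{Mem}$, a fresh flexible role $\mathsf{Wr}$, and the inclusions

$$\mathsf{Ch}_0\sqsubseteq T,\qquad\mathsf{Ch}_1\sqsubseteq T,\qquad\mathsf{Wr}\sqsubseteq T,\qquad\mathsf{Wr}\sqsubseteq\mathsf{Mem}.$$

The ontology $\mathcal O_{\mathrm{tree}}$ further contains the following Horn CIs, for $i\in\{0,1\}$, $j\in\{1,2\}$ and all directions $d$. All concept names are flexible.

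$$\begin{aligned}
&\mathsf{Node}\sqsubseteq\exists\mathsf{Ch}_i.\mathsf{Node}, &&\mathsf{Out}\sqsubseteq\exists\mathsf{Wr}.\top,\\
&\mathsf{In}_j\sqsubseteq\forall U.\mathsf{Hit}_j, &&\exists\mathsf{Mem}.\mathsf{Hit}_1\sqcap\exists\mathsf{Mem}.\mathsf{Hit}_2\sqsubseteq\mathsf{Fire},\\
&\mathsf{Dir}_d\sqsubseteq\forall T.\mathsf{Dir}_d, &&\mathsf{Fire}\sqcap\mathsf{Dir}_\circ\sqsubseteq\mathsf{Out},\\
&\mathsf{Fire}\sqcap\mathsf{Dir}_{\downarrow i}\sqsubseteq\forall\mathsf{Ch}_i.\mathsf{Out},\qquad &&\exists\mathsf{Ch}_i.(\mathsf{Fire}\sqcap\mathsf{Dir}_{\uparrow i})\sqsubseteq\mathsf{Out}.
\end{aligned}$$

A node in $\mathsf{Out}$ creates a memory cell. The role $T$ connects this cell to the individual that is attached to the root at that moment, and $U$ keeps the connection forever.

**Theorem 4.4.** *Entailment of the atomic query $\mathsf{Fire}(\mathsf{root})$ w.r.t. $\mathcal O_{\mathrm{tree}}$ is ExpTime-hard in data complexity, even if each ABox has at most four assertions.*

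*Proof.* Take a tree program whose rules are numbered $1,\dots,n-1$, and use an individual name $a_p$ for each predicate $p$. Define

$$\begin{aligned}
\mathcal A_0&=\{\mathsf{Node}(\mathsf{root}),\ \mathsf{Out}(\mathsf{root}),\ T(a_{p_0},\mathsf{root})\},\\
\mathcal A_t&=\{\mathsf{In}_1(a_p),\ \mathsf{In}_2(a_q),\ \mathsf{Dir}_d(\mathsf{root}),\ T(a_s,\mathsf{root})\}\quad\text{if rule }t\text{ is }(p,q,d,s),\\
\mathcal A_n&=\{\mathsf{In}_1(a_g),\ \mathsf{In}_2(a_g)\}.
\end{aligned}$$

Put $s(0)=p_0$, and let $s(t)$ be the last component of rule $t$. We show that $\mathsf{Fire}(\mathsf{root})$ is entailed iff $\varepsilon\in[\![g]\!]$.

(⇐) Consider any model. At time $0$, choose elements $x_u\in\mathsf{Node}$ for $u\in\{0,1\}^*$ such that $x_\varepsilon=\mathsf{root}$ and $x_{ui}$ is a $\mathsf{Ch}_i$-successor of $x_u$. These edges are rigid, so they are $T$-edges at all times.

Say that $x_u$ *stores* $p$ if there is a $y$ with $\mathsf{Mem}(x_u,y)$ and $U(a_p,y)$. This does not depend on the time point.

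If $x_u\in\mathsf{Out}$ at a time $t<n$, then $x_u$ has a $\mathsf{Wr}$-successor $y$ at that time. There is then a $T$-path from $a_{s(t)}$ through $\mathsf{root}$ and $x_u$ to $y$. Hence $x_u$ stores $s(t)$. In particular, $x_\varepsilon$ stores $p_0$.

Suppose that rule $t$ is $(p,q,d,s)$ and that $x_u$ stores $p$ and $q$. At time $t$, $x_u$ belongs to $\mathsf{Fire}$ and $\mathsf{Dir}_d$. If $u$ has a target $v$, then $x_v\in\mathsf{Out}$ at that time, so $x_v$ stores $s$.

By induction, $x_u$ stores $p$ whenever $u\in[\![p]\!]$. So $\varepsilon\in[\![g]\!]$ implies $\mathsf{Fire}(\mathsf{root})$ at time $n$.

(⇒) We construct a model in which $\mathsf{Fire}$ is $[\![g]\!]$ at time $n$. Let $O_0=\{\varepsilon\}$ and $O_t=\emptyset$ for $t\ge n$. If rule $t$ is $(p,q,d,s)$, let $O_t$ be the set of targets of the nodes in $[\![p]\!]\cap[\![q]\!]$. Then

$$[\![p]\!]=\bigcup\{O_t\mid t<n,\ s(t)=p\}.\tag{2}$$

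The domain consists of the names $a_p$, the nodes $u\in\{0,1\}^*$ with $\mathsf{root}=\varepsilon$, and a cell $y_{u,t}$ for each $t$ and $u\in O_t$. Start with the edges $\mathsf{Ch}_i(u,ui)$ at all times, and with $\mathsf{Wr}(u,y_{u,t})$ and $T(a_{s(t)},\varepsilon)$ at time $t<n$ only. Close these under role inclusions and rigidity to obtain a skeleton, and take its closure (1).

By Lemma 3.2(a), the result satisfies the RBox and respects rigid names. The fresh roles are simple, so $\mathsf{Mem}$ consists exactly of the pairs $(u,y_{u,t})$.

*Claim. $U(a_p,y_{u,t})$ holds iff $s(t)=p$.*

If $s(t)=p$, there is a $T$-path from $a_p$ to $y_{u,t}$ at time $t$.

Conversely, suppose that $U(a_p,y_{u,t})$ holds. This pair is not an edge of the skeleton. By (1), it is joined by a $T'$-path of the skeleton at some time $t'$, for a transitive $T'\sqsubseteq^*U$. The only neighbor of $a_p$ is $\varepsilon$, and the only neighbor of $y_{u,t}$ is $u$. So the path starts with $(a_p,\varepsilon)$ and ends with $(u,y_{u,t})$.

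An edge that was put into $T$ or $\mathsf{Wr}$ at one time can reach $T'$ at another time only through a rigid role $U'\sqsubseteq^*T'$ above it. This role is not $\mathsf{Mem}$, which has no transitive superrole. Hence $T\sqsubseteq^*U'\sqsubseteq^*T'\sqsubseteq^*U$, contrary to the choice of $T$ and $U$. Both edges were therefore introduced at time $t'$. This gives $t'=t$ and $s(t)=p$, and proves the claim.

At time $t$, interpret the concept names as follows:

- $\mathsf{Node}$ is $\{0,1\}^*$, and $\mathsf{Out}$ is $O_t$;
- $\mathsf{In}_j$ is as asserted in $\mathcal A_t$, and is empty for $t>n$;
- $\mathsf{Hit}_j$ is the set of $U$-successors of $\mathsf{In}_j$;
- $\mathsf{Fire}$ is $\exists\mathsf{Mem}.\mathsf{Hit}_1\sqcap\exists\mathsf{Mem}.\mathsf{Hit}_2$;
- $\mathsf{Dir}_d$ is the whole domain if $\mathsf{Dir}_d(\mathsf{root})$ is asserted at $t$, and is empty otherwise.

By the claim and (2), $\mathsf{Fire}$ is $[\![p]\!]\cap[\![q]\!]$ at the time of a rule $(p,q,d,s)$. By the definition of $O_t$, all CIs and ABoxes are satisfied. At time $n$, $\mathsf{Fire}$ is $[\![g]\!]$, as required. ∎

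The ontology $\mathcal O_{\mathrm{tree}}$ is in $\mathcal{SHI}$, so Theorems 4.2 and 4.4 prove Theorem 1.2(b). For the smallest unsafe RBox it is in Horn-$\mathcal{SH}$, which proves Theorem 1.1(b).

The logics in Theorem 1.1(a) are sublogics of $\mathcal{SHIQ}$, $\mathcal{SHOQ}$ or $\mathcal{SHOI}$ and have only safe RBoxes. So Theorem 1.1(a) follows from Theorem 4.2 and the coNP-hardness of instance checking in $\mathcal{ALC}$ [18].

The jump also occurs next to the logics of [9], where $\textit{DL-Lite}^{\mathcal H}_{\textit{krom}}$ is shown to be in coNP.

**Corollary 4.5.** *With rigid roles, TCQ entailment in $\textit{DL-Lite}^{\mathcal H}_{\textit{krom}}$ extended by one transitive role is ExpTime-complete in data complexity.*

*Proof.* The upper bound is Theorem 4.2. For hardness, use the smallest unsafe RBox, and replace $\mathsf{Node}\sqsubseteq\exists\mathsf{Ch}_i.\mathsf{Node}$ by $\mathsf{Node}\sqsubseteq\exists\mathsf{Ch}_i$ and $\exists\mathsf{Ch}_i^-\sqsubseteq\mathsf{Node}$. The proof of Theorem 4.4 is unaffected, and $\mathsf{Out}\sqsubseteq\exists\mathsf{Wr}$ is already a DL-Lite axiom.

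As in [9, Sect. 7.1], introduce complements by $\top\sqsubseteq A\sqcup\overline A$ and $A\sqcap\overline A\sqsubseteq\bot$. Each remaining CI is then equivalent to a negated CQ. Remove these CIs, let $\Psi$ be the conjunction of the negated CQs, and use the TCQ $(\Box_P\Box_F\Psi)\to\mathsf{Fire}(\mathsf{root})$. ∎

## 5 TCQ Entailment with Nominals, Inverses and Functionality

In $\mathcal{ALCOIF}$, an ontology can force a flexible concept to have at most one element. Each ABox can then make a different individual act as a nominal for one moment, and rigid edges to that individual persist afterwards.

The ontology $\mathcal O_{\mathrm{grid}}$ has rigid roles $B,\mathsf{East},\mathsf{North}$, flexible roles $E_1,\dots,E_6$, and nominals $o,a_\top,a_\bot,a_z$. Write $[j]$ for $\exists B.\mathsf{In}_j$. The axioms, for $R\in\{\mathsf{East},\mathsf{North}\}$ and $1\le j\le6$, are

$$\begin{aligned}
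&\{o\}\sqsubseteq\mathsf{Node}\sqcap\exists B.\{a_z\},\qquad\mathsf{Node}\sqcap\exists B.\{a_z\}\sqsubseteq\{o\},\\
&\mathsf{Node}\sqsubseteq\exists R.\top\sqcap\forall R.\mathsf{Node},\qquad\mathsf{Fun}(R^-),\\
&\mathsf{Node}\sqsubseteq\exists B.\{a_\top\}\sqcap\forall B.\neg\{a_\bot\},\\
&\mathsf{In}_j\sqsubseteq\exists E_j.\{o\},\qquad\mathsf{Fun}(E_j^-),\\
&\mathsf{Node}\sqcap[1]\sqcap[2]\sqsubseteq[3]\sqcup[4]\sqcup\forall\mathsf{East}.[5]\sqcup\forall\mathsf{North}.[6].
\end{aligned}$$

**Theorem 5.1.** *Entailment of an atomic query w.r.t. $\mathcal O_{\mathrm{grid}}$ is coNExpTime-hard in data complexity.*

*Proof.* We reduce from the following NExpTime-complete problem [7, 20]. The input is a number $m$ in unary, a set of tiles with horizontal and vertical compatibility relations, and a word of at most $m$ tiles. The question is whether the $2^m\times2^m$ torus has a tiling whose bottom row starts with this word.

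Use an individual name $a_p$ for each predicate $p$, including the special predicates $\top,\bot,z$. In a model of $\mathcal O_{\mathrm{grid}}$, let $G$ be the set of elements reachable from $o$ by $\mathsf{East}$ and $\mathsf{North}$. All its elements belong to $\mathsf{Node}$ at all times. Say that $x\in G$ *satisfies* $p$ if $B(x,a_p)$ holds. On $G$, the predicate $\top$ always holds, $\bot$ never holds, and $z$ holds exactly at $o$.

A *clause* is an inclusion between predicates of the form

$$p_1\sqcap p_2\sqsubseteq p_3\sqcup p_4\sqcup\forall\mathsf{East}.p_5\sqcup\forall\mathsf{North}.p_6.$$

We represent it by the ABox $\{\mathsf{In}_j(a_{p_j})\mid1\le j\le6\}$, placed at a time point of its own. At that time $\mathsf{In}_j=\{a_{p_j}\}$, because $o$ has at most one $E_j$-predecessor. The last axiom thus forces the clause to hold throughout $G$. Unused positions can be filled with $\top$ on the left and $\bot$ on the right, since every element of $G$ has successors for both roles.

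Clauses can define complements $\bar p$. With one predicate for each subformula, they can therefore impose any Boolean formula at linear cost. They can also refer to successors: the clauses $p^R\sqsubseteq\forall R.p$ and $\overline{p^R}\sqsubseteq\forall R.\bar p$ make $p^R$ at $x$ equal to the value of $p$ at every $R$-successor of $x$.

Use $2m$ predicates for two binary coordinates, and one predicate per tile. Polynomially many clauses then express the following:

1. $\mathsf{East}$ increments the first coordinate modulo $2^m$ and preserves the second, and $\mathsf{North}$ does the reverse.
2. The predicate $z$ holds iff both coordinates are $0$.
3. Every element has exactly one tile, successors have compatible tiles, and the initial word is respected.

Suppose that the resulting TKB has a model. By 1 and 2, all pairs of coordinates occur in $G$. If $x,x'\in G$ have the same coordinates, then the same sequence of roles leads from both to the coordinates $(0,0)$, and hence to $o$. Inverse functionality, applied backwards along these paths, gives $x=x'$. So $G$ is the torus, and 3 yields a tiling.

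Conversely, a tiling gives a model whose domain consists of the torus and the names $a_p$. Let $o=(0,0)$, let $\mathsf{Node}$ be the torus, and let $B$ record the intended values of the predicates. At the time of a clause, put $\mathsf{In}_j=\{a_{p_j}\}$ and $E_j=\{(a_{p_j},o)\}$. At all later times without a clause, leave $\mathsf{In}_j$ and $E_j$ empty.

For a fresh concept name $A$, the query $A(o)$ is therefore entailed iff there is no tiling. ∎

**Theorem 5.2.** *For TCQs without quantified variables, entailment in $\mathcal{SHOIQ}$ with rigid names is in coNExpTime in data complexity.*

*Proof.* Guess a plan as in Lemma 2.2. For each $t$ and each CQ outside $W_t$, guess one of its atoms to be false. Add the negations of these atoms, and all atoms of the CQs in $W_t$, to $\mathcal A_t$.

As in [3, 5], make one copy of $\mathcal O$ for each $t$ by renaming its flexible names, and rename $\mathcal A_t$ accordingly. Express $\neg P(a,b)$ by $\{a\}\sqsubseteq\forall P.\neg\{b\}$. Simple roles remain simple, since every chain of inclusions between copies projects to a chain in $\mathcal O$.

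The union is a $\mathcal{SHOIQ}$ knowledge base of polynomial size in which all numbers are constant. It is consistent for some choice of atoms iff the plan is r-satisfiable. Consistency of such knowledge bases is in NExpTime [21]. ∎

Theorems 5.1 and 5.2 prove Theorem 1.1(c).

## 6 Conclusions

The data complexity of TCQ entailment with rigid roles is now determined for the 40 logics between $\mathcal{ALC}$ and $\mathcal{SHOIQ}$ that do not contain $\mathcal{ALCOIF}$. Within $\mathcal{SHIQ}$, $\mathcal{SHOQ}$ and $\mathcal{SHOI}$, a safe RBox or a history of bounded length keeps it in coNP. Without these restrictions, a sequence of small fact bases can carry out an exponential-time computation under a fixed Horn ontology.

For the eight logics that contain $\mathcal{ALCOIF}$, our lower bound is matched only for TCQs without quantified variables, and we give no upper bound for arbitrary TCQs. Theorem 1.2 classifies RBoxes up to the addition of fresh subroles. It does not classify individual ontologies with an unsafe RBox, some of which are easy.
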